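# The Optimal Sample Size for Kaplan–Meier Estimation under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A study that collects censored event times under local differential privacy (LDP) must decide how many subjects to enrol. We determine this number, up to a constant factor, for the survival probability at a given time. Suppose that times lie on a grid of $e^{\Delta}$ points, censoring is independent, a fixed fraction of subjects remains at risk, and the privacy budget is $\epsilon\le1$. No smoothness is assumed, and interaction is allowed. For all $\alpha$ below an absolute constant, the sample size needed for error $\alpha$ with probability $3/4$ is of order
$$\frac{\log(2+\alpha\Delta^2)+(\alpha\Delta)^{2/3}}{\alpha^2\epsilon^2}.$$
Thus, as $N=n\epsilon^2\to\infty$, the parametric rate is attainable exactly when $\Delta=O(N^{1/4})$, and uniform consistency is attainable exactly when $\Delta=o(N^{3/2})$. The lower bound allows repeated questioning of subjects. The upper bound questions each subject once and covers a general class of nonlinear functionals, including cumulative incidence under competing risks.

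**Keywords:** censoring; competing risks; differential privacy; Hilbert transform; minimax rate; survival analysis.

## 1 Introduction

The probability of surviving to a prespecified time is a standard endpoint of clinical studies. Without censoring, it is easy to estimate under LDP. Each subject answers one question by randomized response, and order $(\alpha\epsilon)^{-2}$ subjects give accuracy $\alpha$. With censoring, the target depends on the order in which events and censorings occur across subjects. No single subject knows this order.

Xiong, Chen and Fan (2026) addressed the problem by adding Laplace noise to log-times, flipping event indicators, and deconvolving. Assuming $r$ derivatives, they estimated the survivor curve uniformly at rate $\{\Delta^4\log n/(n\epsilon^4)\}^{r/(2r+3)}$. Here $\Delta=\log(\tau/t_0)$ compares the length of follow-up with the resolution of the recorded times. They proposed using this rate to plan the sample size and privacy budget together. Their analysis concerns one mechanism, so it leaves open which dependence on $\alpha$, $\epsilon$ and $\Delta$ is unavoidable.

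Other work on private survival analysis protects only the indicators (Egéa and Escobar-Bach, 2023) or studies federated servers (Hung and Yu, 2025). For uncensored data, order $\Delta^3/(\alpha\epsilon)^2$ subjects suffice for a distribution function (Cormode et al., 2019; Afzali et al., 2026), and order $\Delta/(\alpha\epsilon)^2$ is optimal for a median (Aamand et al., 2025). Liu et al. (2026) obtained the sharp integrated risk for smooth distribution functions.

The closest results concern quadratic functionals. Bell et al. (2020) estimated the area under the ROC curve with order $\Delta^3/(\alpha\epsilon)^2$ subjects. Ghazi et al. (2023) related pairwise statistics to factorization norms and used interaction to reach the parametric rate for sufficiently large samples. Butucea et al. (2023) showed that interaction improves the rate for the integrated squared density.

In this paper, we give matching upper and lower bounds for a survival probability, jointly in all three design parameters. We assume a finite time grid, independent censoring, a fixed positive fraction at risk, small $\alpha$ and $\epsilon\le1$. There are three regimes:

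- While $\alpha\Delta^2$ is bounded, censoring costs only a constant factor.
- Beyond that point, it costs a factor of order $\log(\alpha\Delta^2)$.
- Once $(\alpha\Delta)^{2/3}$ exceeds this logarithm, it becomes the cost.

In particular, no protocol is uniformly consistent over all distributions in continuous time. Yet at fixed accuracy and large $\Delta$, a survival probability can be estimated from a sample too small to locate the median follow-up time.

Section 2 presents the setup, the estimator and the theorems. Section 3 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Methodology

### 2.1 Preliminaries on Locally Private Survival Data

Measure time in units of $t_0$. Let $D=\tau/t_0\ge2$ be an integer and put $\Delta=\log D$. The event time $T$ takes values in $\{1,\dots,D,\infty\}$ and the censoring time $C$ in $\{1,\dots,D\}$. Each of $n$ subjects holds an independent copy $X_i$ of $(U,\delta)$, where $U=\min(T,C)$ and $\delta=I(T\le C)$. The target is $S=\Pr(T\ge D)$. When $T\perp C$,
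$$S=\prod_{u<D}\left\{1-\frac{\Pr(U=u,\delta=1)}{\Pr(U\ge u)}\right\}.\tag{1}$$

**Definition 1.** An *$\epsilon$-LDP protocol* produces a transcript $Z$ whose density given the records, with respect to some measure, has the form
$$\prod_{i=1}^nq_i(z\mid x_i),\qquad q_i(z\mid x)\le e^\epsilon q_i(z\mid x')\quad\text{for all }i,z,x,x'.$$

This covers *sequential* protocols, in which each subject sends one $\epsilon$-LDP message that may depend on earlier messages and public randomness. It also covers public blackboard protocols, which may revisit a subject within a total budget $\epsilon$. In both cases, $q_i$ collects the factors contributed by subject $i$. A sequential protocol is *non-interactive* if no message depends on earlier ones.

### 2.2 Proposed Estimation of Survival Functionals

Consider records in $\{0,1\}^L$, ordered lexicographically as $x_1<\dots<x_{2^L}$. A public rule gives each string a *mark* $a(x)$ from a fixed finite set. Each mark $a$ has a smooth vector field $V_a$ on $\mathbb R^d$, bounded together with each of its derivatives. Write $e^{sV}$ for the flow of $V$ over time $s$.

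**Definition 2.** A *flow functional* $\Theta(P)$ is a fixed coordinate of
$$e^{P(x_{2^L})V_{a(x_{2^L})}}\circ\cdots\circ e^{P(x_1)V_{a(x_1)}}(\omega_0),\tag{2}$$
where $\omega_0\in\mathbb R^d$ is fixed.

To represent (1), encode the time followed by the bit $1-\delta$, so that $L\asymp\Delta$. Start the state $(H,S)$ at $(1,1)$. Use the field $(-1,-S/H)$ for events before $D$, the field $(-1,0)$ for censorings before $D$, and zero otherwise. The ratio $S/H$ is constant during events, which gives exactly (1). If $\Pr(U\ge D)\ge\eta$, the fields can be cut off smoothly outside $[\eta,1]\times[0,1]$.

For competing risks, add a coordinate that grows at speed $S/H$ during events of one cause. This gives the Aalen–Johansen cumulative incidence.

Every subject answers one query of the following kind. Put $c_\epsilon=\coth(\epsilon/2)$. The analyst publishes a label $\kappa(x)$ from a finite set and a value $w(x)\in[-1,1]$. The subject returns independent variables $Z_\kappa\in\{\pm c_\epsilon\}$, one per label, with mean $w(x)$ at $\kappa(x)$ and mean zero elsewhere. Likelihood ratios are at most $(c_\epsilon+1)/(c_\epsilon-1)=e^\epsilon$.

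Call $\lceil c_\epsilon^2\rceil\asymp\epsilon^{-2}$ fresh subjects a *batch*. Averaging $s$ batches gives a *histogram* $\widehat\mu$, which is unbiased for $\mu_\kappa=E\{w(X)I(\kappa(X)=\kappa)\}$. By Hoeffding's inequality and the orthogonality of the $Z_\kappa$,
$$\Pr(|\widehat\mu_\kappa-\mu_\kappa|\ge t)\le2e^{-st^2/2},\qquad \operatorname{Var}\Big(\sum_\kappa b_\kappa\widehat\mu_\kappa\Big)\le\frac1s\sum_\kappa b_\kappa^2.\tag{3}$$
Larger values are handled by rescaling.

The estimator has three steps:

1. It partitions the records into sets of small probability. These are described by short random fingerprints, because the actual times may be too costly to learn.
2. It computes a pilot estimate and expands $\Theta$ around it.
3. It corrects the pilot, using randomly sampled bit positions to recover the order information that the partition misses.

### 2.3 Theoretical Properties

**Assumption 1.** $T$ and $C$ are independent.

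**Assumption 2.** $\Pr(U\ge D)\ge\eta$ for a fixed $\eta\in(0,1/2]$.

Let $n^*(\alpha,\epsilon,\Delta)$ be the least $n$ for which some $\epsilon$-LDP protocol and estimator satisfy $\Pr(|\widehat S-S|\le\alpha)\ge3/4$ under every law obeying Assumptions 1 and 2. Define
$$\psi(\alpha,\Delta)=\log(2+\alpha\Delta^2)+(\alpha\Delta)^{2/3}.$$

**Theorem 1 (Upper Bound).** *Let $\Theta$ be a flow functional, $0<\alpha\le1/2$ and $0<\epsilon\le1$. There is a sequential $\epsilon$-LDP protocol with*
$$n\lesssim\psi(\alpha,L)/(\alpha\epsilon)^2$$
*such that $\Pr\{|\widehat\Theta-\Theta(P)|\le\alpha\}\ge3/4$ for every law $P$ on $\{0,1\}^L$. The constant depends only on the vector fields.*

**Theorem 2 (Optimal Sample Size).** *There is an absolute constant $\alpha_0>0$ such that, for all $0<\alpha\le\alpha_0$, $0<\epsilon\le1$ and $D\ge2$,*
$$n^*(\alpha,\epsilon,\Delta)\asymp\psi(\alpha,\Delta)/(\alpha\epsilon)^2.$$
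*The constants depend only on $\eta$. In the same range, non-interactive protocols require $n\gtrsim\Delta^2/(\alpha\epsilon)^2$.*

*Remark 1.* Let $N=n\epsilon^2\to\infty$ and $\Delta\asymp N^\gamma$. Solving Theorem 2 for $\alpha$ gives the following rates.

| Resolution | Optimal error |
|---|---|
| $0\le\gamma\le1/4$ | $N^{-1/2}$ |
| $1/4<\gamma\le1/2$ | $(\log N/N)^{1/2}$ |
| $1/2<\gamma<3/2$ | $\Delta^{1/2}N^{-3/4}$ |
| $\gamma\ge3/2$ | bounded away from zero |

For general sequences, error $O(N^{-1/2})$ is attainable if and only if $\Delta=O(N^{1/4})$. Vanishing error is attainable if and only if $\Delta=o(N^{3/2})$.

*Remark 2.* A protocol for continuous times restricts to every grid. Hence, for any $n$ and any such protocol with $\epsilon\le1$, some law satisfying both assumptions gives error above $\alpha_0$ with probability above $1/4$. This obstruction is absent without censoring.

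*Remark 3.* The proofs use several earlier ideas. The partition follows the box decomposition of Arya et al. (1998). It is found by fingerprint comparison (Nisan, 1993) and noisy search (Feige et al., 1994; Karp and Kleinberg, 2007). Aamand et al. (2025) used noisy search for private quantiles. Returning noisy estimates to later subjects follows Butucea et al. (2023).

In the lower bound, the kernel $1/d$ is a standard witness for the factorization norm of threshold queries. Edmonds et al. (2020) connected that norm to non-interactive LDP. Additivity of Fisher information follows Barnes et al. (2020). The logarithmic term requires a separate argument based on posterior covariance operators. It is related in spirit to the two-party bounds of McGregor et al. (2010) and Vidick (2012).

## 3 Discussion and Conclusion

Theorem 2 settles the order of the sample size for a survival probability under independent censoring. Halving $\epsilon$ multiplies that order by four. With interaction, recording times more finely costs only a constant factor until $\Delta$ reaches order $\alpha^{-1/2}$. Without interaction, it costs at least a factor of order $\Delta^2$. Cumulative incidence has the same optimal order, since Theorem 1 applies to it and a single cause reduces it to $1-S$.

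The results concern one prespecified time, whereas Xiong et al. (2026) estimate a whole smooth curve from a single release. We have not optimized constants, communication or computation, and we make no claim about numerical performance. Budgets that grow with $n$ and covariate-dependent censoring are not covered.

# Supplementary Materials

## A. Proof of Theorem 1

It suffices to obtain error $O(\alpha)$ from $O(\psi/\alpha^2)$ batches and then rescale $\alpha$. Every subject answers one histogram query, so privacy holds even when a step fails. The protocol stops if it would exceed its allotted sample size.

We discard a few exceptional events of total probability at most $1/10$. Outside them, the protocol coincides with one whose searches and readings, defined below, are all correct. All $O_p$ bounds are uniform in $P,L,\alpha,\epsilon$.

Each subject first appends $\lceil\log_2(4/\alpha)\rceil$ random bits to the record and keeps the same mark. This preserves $\Theta$ and the order of $\psi$. Every string now has probability at most $\alpha/4$. We write $L$ for the new length.

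**Derivatives of the functional.** Formula (2) defines $\Theta(p)$ for real weights $p$ on any finite ordered set of marked letters. Put
$$\|\nu\|=\max_{a,x}\Big|\sum_{y\le x,\ a(y)=a}\nu(y)\Big|.$$
Vector fields act on functions by directional differentiation.

**Lemma 1.** *Suppose $\|p\|_1\le R$. There are vector fields $W_x$ bounded in $C^2$, and a function $f$ with bounded derivatives of orders one to three, such that*
$$\partial_{x_1}\cdots\partial_{x_r}\Theta(p)=(W_{x_1}\cdots W_{x_r}f)(\omega_0)\qquad(x_1\le\dots\le x_r).$$
*If $x<x'$ have the same mark, then $\|W_x-W_{x'}\|_{C^2}\lesssim\sum_{x<y\le x'}|p(y)|$. Moreover,*
$$|\Theta''(p)[\nu,\nu']|\lesssim\|\nu\|\,\|\nu'\|_1,\qquad|\Theta'''(p)[\nu,\nu,\nu]|\lesssim\|\nu\|^2\|\nu\|_1.\tag{4}$$
*All constants depend only on $R$ and the fields.*

*Proof.* We use variation of constants for flows (Agrachev and Sachkov, 2004). Let $F_x$ be the composition in (2) through letter $x$. Put $W_x=(\nabla F_x)^{-1}V_{a(x)}\circ F_x$, and let $f$ be the relevant coordinate of the full composition. Since $e^{sV_{a(x)}}\circ F_x=F_x\circ e^{sW_x}$, the value $\Theta(p+\nu)$ is $f$ applied to the ordered composition of the flows $e^{\nu(x)W_x}$. Differentiation gives the formula.

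By Gronwall's inequality, the derivatives of $F_x$ and its inverse Jacobian are bounded. They and $F_x$ are Lipschitz in the elapsed time $\sum_{y\le x}|p(y)|$. This gives the bounds on $W_x$ and $f$.

Summation by parts, separately for each mark, now gives $\|\sum_{x\in I}\nu(x)W_x\|_{C^2}\lesssim\|\nu\|$ for every interval $I$. For the second derivative, fix the letter weighted by $\nu'$ and apply this on each side. For the third derivative, fix the middle letter and sum over the other two. Terms with repeated letters obey the same bound because $|\nu(x)|\le2\|\nu\|$. ∎

**Fingerprints.** A *node* is a prefix $v$, identified with the set of strings that begin with it. Its depth is $|v|$. Let $\lambda=\lceil C_0\log(L/\alpha)\rceil$ for a large constant $C_0$. Give every node an independent, public, uniform $\lambda$-bit *fingerprint*.

Let $\mathcal B$ be the union of the nodes that share a fingerprint with another node of probability at least $\alpha/4$. At most $4(L+1)/\alpha$ nodes have that probability, so
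$$EP(\mathcal B)\le4(L+1)^22^{-\lambda}/\alpha.$$
We use a number of batches polynomial in $L/\alpha$. For large $C_0$, Markov's inequality and Lemma 5 below therefore let us replace $P$ by $P(\cdot\mid\mathcal B^c)$. Except for fingerprints of probability $0.01$, this changes the transcript law by at most $0.01$ in total variation. By Lemma 1, it changes $\Theta$ by $O(\alpha)$.

We may thus assume that strings have probability at most $\alpha/2$. We may also assume that a node of probability at least $\alpha/2$ shares its fingerprint with no other node of positive probability. Subjects can test membership in such a node from its fingerprint.

**Construction of a partition.** We begin with a search procedure.

**Lemma 2.** *Let $0\le l_1<l_2\le L$. Given the past, suppose that a test at position $l$ answers "high" with probability at least $0.99$ if $l\le l_1$, and "low" with probability at least $0.99$ if $l\ge l_2$. Then $O(\lambda)$ tests find a position in $[l_1,l_2)$, except with probability $2^{-\lambda}$.*

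*Proof.* Give each position weight one. Repeatedly test a weighted median $g$. After "high", halve the weights at positions $\le g$. After "low", halve those at positions $\ge g$. The total weight is multiplied by at most $3/4$ each time. Hence after $t$ tests, for a sufficiently large odd $t\asymp\lambda$, every position has been halved at least $0.4t$ times.

Except with probability $e^{-\Omega(t)}$, at most $0.1t$ answers are wrong. Suppose that more than half the tests were at positions below $l_1$. Correct answers there halve neither $l_1$ nor $L$. Every other answer that is not wrong halves at most one of them. These two positions would be halved at most $0.7t$ times in total, a contradiction.

By symmetry, the median $g^*$ of the tested positions lies in $[l_1,l_2]$. Test it another $O(\lambda)$ times. Return $g^*$ if the majority is "high", and $g^*-1$ otherwise. ∎

Let $\mathcal U$ be a set of nodes of depth less than $L$ that contains the root and is closed under lowest common ancestors. Consider a child $w$ of a member of $\mathcal U$.

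- If $w$ contains members, it contains a largest one, $v$. We call $w\setminus v$ a *piece* with *top* $w$ and *hole* $v$. It consists of two intervals, its left and right *bins*.
- Otherwise, $w$ is a piece consisting of one bin.

Empty pieces are omitted. The pieces partition the strings. Let $n_v$ count the members contained in $v$, including $v$.

We call $\mathcal U$ a *skeleton at scale $m$* if three conditions hold:

1. Every piece has probability at most $m$.
2. Every member satisfies $P(v)\ge m/2$ and $n_v\le28P(v)/m$.
3. The analyst knows the members' depths, fingerprints and left–right arrangement.

There are then $O(1/m)$ pieces. Each subject can identify their piece, although possibly not their bin.

A skeleton allows the analyst to *read* a public $t_v$-bit function of each hole $v$. Subjects in $v$ report the label consisting of $v$'s fingerprint and the function's value. The correct label has probability $P(v)\gtrsim mn_v$, and the other $2^{t_v}-1$ have probability zero. By (3), $O\{t_v/(mn_v)^2\}$ batches identify the value with failure probability at most $2^{-t_v}$.

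Assign each hole the batches immediately after those of its ancestors. The holes served by one batch are then disjoint, so one histogram serves them all. The total cost is
$$O\Big\{\max_{\text{chains}}\ \sum_{v\text{ in the chain}}\frac{t_v}{(mn_v)^2}\Big\},\tag{5}$$
where a chain is a nested family of holes. Since $n_v$ strictly increases up a chain, the cost is $O(t/m^2)$ when every $t_v$ equals $t$.

**Lemma 3.** *For $\alpha\le\beta<1$, a skeleton at a scale in $(0.9\beta,\beta]$ can be found with $O(\lambda/\beta^2)$ batches, except with probability $O(2^{-\lambda}/\beta)$.*

*Proof.* Start with the root at scale one. We pass from scale $m>\beta$ to $0.9m$, treating all pieces in parallel.

Estimate every piece's probability within $0.05m$. Select a piece $c$ if its estimate is at least $0.85m$. Selected pieces have probability at least $0.8m$, and the others have probability at most $0.9m$.

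For a selected piece, $\mu(l)=\max_{|z|=l}P(c\cap z)$ is nonincreasing in $l$. Hash the depth-$l$ nodes afresh into $K$ buckets. Let $\chi$ be the sum of $P(c\cap z)P(c\cap z')$ over distinct nodes in a common bucket. Then $E\chi\le m^2/K$, and the largest bucket has mass between $\mu(l)$ and $\mu(l)+\sqrt\chi$. For a large constant $K$, a histogram with $O(m^{-2})$ batches therefore estimates $\mu(l)$ within $0.05m$ with probability $0.99$.

Compare this estimate with $0.75m$ and apply Lemma 2. We obtain $l$ with $\mu(l)>0.7m$ and $\mu(l+1)<0.8m$. A unique node $z$ of depth $l$ has $P(c\cap z)>0.7m$. A histogram with $O(\lambda/m^2)$ batches finds its fingerprint. The disjoint sets $c\cap z$ also allow $t$-bit functions of all these nodes to be read at cost $O(t/m^2)$.

If $c$ has a hole $v$, apply Lemma 2 again to find the depth of the lowest common ancestor $u$ of $z$ and $v$. Each test reads and compares fresh ten-bit hashes of their prefixes. Depths exceeding $\min(|z|,|v|)$ are declared low. Then read the fingerprint of $u$ and the next bit of $v$.

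Add $z$, and $u$ if present, to $\mathcal U$. Closure is preserved. Each new piece lies in $c\setminus z$ or in the intersection of $c$ with one child of $z$, so condition 1 holds at scale $0.9m$.

At a stage of scale $m'$, the chosen nodes $z$ contain disjoint sets of probability at least $0.7m'$. Hence at most $2P(v)/(0.7m')$ members are added inside any node $v$. Summing this geometric series verifies condition 2. The stage costs $O(\lambda/m^2)$ also form a geometric series. A union bound over the $O(1/\beta)$ pieces treated gives the failure probability. ∎

After every bin, insert one auxiliary letter for each mark. Let $p$ place the probability of each bin and mark on the corresponding letter. Along the segment from $P$ to $p$, Lemma 1 gives
$$|\Theta(P)-\Theta(p)|\lesssim\sum_{\text{bins}}P(\text{bin})^2\le\beta,\qquad\|P-p\|\le\beta.\tag{6}$$

**The case $L\le\alpha^{-3/5}$.** Put $k=\log(2+\alpha L^2)$ and $\beta=\alpha^{2/3}$. Construct a skeleton by Lemma 3 and read all its holes in full. This costs $O\{(L+\lambda)/\beta^2\}=O(\alpha^{-2})$ batches. The bins are now known intervals.

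Estimate $p$ by a histogram $\widehat p$ with $\lceil\alpha^{-2}\rceil$ batches. Its sampling error has $\ell^1$ norm $O_p(\alpha/\sqrt\beta)$. Given the records, its privacy errors are independent, so Kolmogorov's inequality bounds their partial sums by the same order. Thus $\|P-\widehat p\|=O_p(\beta)$ and $\|\widehat p\|_1=O_p(1)$.

By (4), the quadratic Taylor polynomial at $\widehat p$ approximates $\Theta(P)$ within $O_p(\beta^2)$. Its linear part needs one query. Its diagonal quadratic terms total $O_p(\alpha)$. For $x<x'$, Lemma 1 expresses the coefficient of $P(x)P(x')$ as
$$W_x(\omega_0)\cdot\nabla(W_{x'}f)(\omega_0).$$
It therefore suffices to estimate, for public functions $|J|,|\Psi|\le1$,
$$\sum_{x<x'}J(x)\Psi(x')P(x)P(x').\tag{7}$$

Pairs in different bins contribute $\sum_{c<c'}A_cB_{c'}$, where $A_c=\int_cJ\,dP$ and $B_c=\int_c\Psi\,dP$. Take independent histograms $\widehat A,\widehat B$ with $\lceil\alpha^{-2}\rceil$ batches each. By (3),
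$$E\Big\{\sum_{c<c'}(A_c-\widehat A_c)(B_{c'}-\widehat B_{c'})\Big\}^2\lesssim\alpha^4/\beta^2\le\alpha^2.$$
What remains is affine in $P$, with known coefficients that are uniformly $O_p(1)$. One further query estimates it within $O_p(\alpha)$.

For pairs in the same bin, let $z$ range over intersections of bins with nodes of depths $1,\dots,L$, indexed by the bin and the node. Let $\bar z$ be the sibling of $z$ in the same bin. Put $\mu(z)=\int_zJ\,dP$ for left children and $\mu(z)=\int_z\Psi\,dP$ for right children. The remaining part of (7) is
$$Q=\tfrac12\sum_z\mu(z)\mu(\bar z).$$

Set $m_j=2^j\alpha$ and
$$\phi_j(z)=\min\Big\{1,\frac{m_j}{P(z)\vee P(\bar z)}\Big\}^2.$$
Two independent records lie in a bin $c$ and separate at a node of mass at most $2m$ within $c$ with probability at most $2mP(c)$. Summing over dyadic values of $m$ gives
$$\sum_{z\text{ in }c}P(z)P(\bar z)\phi_j(z)\lesssim m_jP(c).\tag{8}$$

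Let $j_*=\lceil\log_2(\beta/\alpha)\rceil$. For $0\le j\le j_*$, *test $j$* estimates $P(z)$ with $\lceil C_1(k+j)/m_j^2\rceil$ batches and flags $z$ if the estimate is at least $m_j$. Here $C_1$ is a large constant. The *grade* $g(z)$ is the largest index that flags $z$, or $-1$ if none does. Define
$$\rho_j(z)=I\{g(\bar z)=j\}\big[I\{g(z)<j\}+\tfrac12I\{g(z)=j\}\big].$$
Only tests $j,\dots,j_*$ are needed to compute $\rho_j$.

By (3), $\Pr\{g(z)\vee g(\bar z)\le j\}\lesssim\phi_j(z)^2$ for $j\ge-1$. If $P(\bar z)\le m_j/2$, then also $\Pr\{g(\bar z)=j\}\lesssim e^{-4(k+j)}$. Cauchy–Schwarz gives
$$E\rho_j(z)^2\lesssim\begin{cases}\phi_j(z)^2,&\text{always},\\ e^{-2(k+j)}\phi_j(z),&\text{if }P(\bar z)\le m_j/2.\end{cases}\tag{9}$$

In a *trial of order $j$*, each bin independently draws a uniform depth. Run tests $j,\dots,j_*$ on the sets at those depths. Also estimate their values $\mu$ by an independent histogram with $\lceil m_j^{-2}\rceil$ batches. For $x$ in a set $z$ at the drawn depth, put
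$$G_j(x)=L\rho_j(z)\widehat\mu(\bar z)\times\begin{cases}J(x),&z\text{ a left child},\\\Psi(x),&z\text{ a right child}.\end{cases}$$
Average $\lceil4^j/(j+1)^3\rceil$ independent trials of each order. Let $G$ be the sum of these averages. The cost is
$$O\Big\{\alpha^{-2}\sum_j(k+j)/(j+1)^3\Big\}=O(k/\alpha^2).$$

The joint law of the tests for $z,\bar z$ does not depend on the depths drawn in other bins. Consequently,
$$\sum_jE\{\rho_j(z)+\rho_j(\bar z)\}=1-\Pr\{g(z)=g(\bar z)=-1\}.$$
By (8), the bias of $\int G\,dP$ for $Q$ is $O(\alpha)$.

We next bound its variance. A bin's contribution to a trial depends on randomness specific to that bin and on the records, with those outside the bin replaced by blanks. For one subject, the maximal correlation between the blanked records for two different bins is at most $\beta/(1-\beta)$. The maximal correlation of independent pairs is the maximum of their maximal correlations (Witsenhausen, 1975). As there are $O(1/\beta)$ bins, a trial's variance is at most a constant times the sum of the bins' second moments.

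Apply (3), Minkowski's inequality and (9). When $P(\bar z)>m_j/2$, the noise variance $m_j^2$ is absorbed into $P(\bar z)^2$. We obtain
$$\begin{aligned}
\operatorname{Var}\Big(\int G_j\,dP\Big)
&\lesssim L\sum_c\Big\{\sum_{z\text{ in }c}P(z)P(\bar z)\phi_j(z)\Big\}^2+Lm_j^2e^{-2(k+j)}\sum_zP(z)^2\phi_j(z)\\
&\lesssim m_j^2\{L\beta+L^2m_je^{-2(k+j)}\}\\
&\lesssim m_j^2(\alpha^{1/15}+2^{-j}).
\end{aligned}$$
The second line uses (8), $P(z)\phi_j(z)\le m_j$ and $\sum_zP(z)=L$. The third uses $\alpha L^2\le e^k$. Averaging and summing over $j\le j_*$ gives $\operatorname{Var}(\int G\,dP)\lesssim\alpha^2$.

Finally, fix $x$. Since $\sum_{z\ni x}P(\bar z)\le\beta$, we have $|EG(x)|\le\beta$. By (9),
$$EG_j(x)^2\lesssim L\beta m_j+L^2m_j^2e^{-2(k+j)}\lesssim m_j.$$
Hence $EG(x)^2\lesssim\alpha$. Clipping $G$ to $[-1,1]$ changes its integral by at most $\int G^2dP=O_p(\alpha)$. A last query estimates the clipped integral within $O_p(\alpha)$. This proves the first case.

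**The case $L>\alpha^{-3/5}$.** Here $\lambda\lesssim\log(2+\alpha L^2)$. Put
$$k=\lambda+(\alpha L)^{2/3},\qquad N=k/\alpha^2,$$
so that $L\le k\sqrt N$. We use $O(N)$ batches. Construct a skeleton with $\beta=\alpha$. By (6), it suffices to estimate $\Theta(p)$.

On pieces with holes, let $\sigma(x)$ indicate membership in the right bin. Subjects may be unable to evaluate $\sigma$. The next lemma gives them an unbiased substitute.

**Lemma 4.** *With $O(N)$ batches, the analyst can publish a random function $\widehat\sigma$ such that*
$$0\le\widehat\sigma\le1+2\sqrt N/n_v^2$$
*on the piece with hole $v$. Given a preliminary stage, its restrictions to different pieces are independent and unbiased for $\sigma$. For every fixed subset $A$ of that piece, the conditional variance of $\int_A\widehat\sigma\,dP$ has expectation $O(\alpha/n_v^2)$.*

*Proof.* Consider the piece $w\setminus v$. Put $L_v=|v|-|w|$ and $\pi_v=n_v^2/\sqrt N$. A record in the piece first differs from $v$ at one of $L_v$ positions, its *exit*. Cut these positions into $K_v=\lceil L_v/\lambda\rceil$ consecutive blocks of length $\lambda$. Group the blocks into sections of $g_v=\lceil\sqrt k/(\lambda\pi_v)\rceil$ blocks. The last block and section may be shorter. Let $p_j$ be the mass that exits in section $j$.

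In the preliminary stage, read fresh $\lceil\sqrt k\rceil$-bit hashes of the prefixes of $v$ at all section ends. Concatenate them and pad to at least $\lambda$ bits. This uses $O(k+\pi_vL_v)$ bits.

Assign each record to the first section at whose end its own hash differs. Let $p_j'$ be the mass assigned to section $j$. Let $e_j$ be the mass that exits there but is not assigned there. Then
$$Ee_j^2\le\alpha^22^{-\sqrt k}\lesssim1/N.$$
Estimate $p_j'$ with $\lceil N\rceil$ batches. Give each block of section $j$ the weight $w_j=1+\sqrt N|\widehat p_j|$, and let $W$ be the total weight of the blocks. Since $p_j\le|\widehat p_j|+|\widehat p_j-p_j'|+e_j$ and $\sum_jp_j'\le\alpha$,
$$\|p_j/w_j\|_{L^2}\lesssim N^{-1/2},\qquad\|W\|_{L^2}\le2K_v+g_v\sqrt k.\tag{10}$$

Now draw $r_v=\lceil\pi_v(K_v+g_v\sqrt k)\rceil$ blocks with replacement. A block in section $j$ has probability $q=\frac12(1/K_v+w_j/W)$. For each drawn block, read the bits of $v$ in it and the fingerprint of the preceding prefix. A subject who exits in that block can recognize this and evaluate $\sigma$. Define
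$$\widehat\sigma(x)=\sigma(x)\,\frac{I(\text{the exit block of }x\text{ was drawn})}{1-(1-q)^{r_v}}.$$
This is unbiased. The reciprocal of the denominator is at most $1+1/(r_vq)\le1+2/\pi_v$.

Inclusion indicators of different blocks are negatively correlated. The conditional variance in the lemma is therefore at most
$$\frac{2W}{r_v}\sum_j\frac{p_j^2}{w_j}.$$
By (10) and the Cauchy–Schwarz and Minkowski inequalities, its expectation is $O\{\alpha/(\pi_v\sqrt N)\}=O(\alpha/n_v^2)$.

We have read $O(k+\pi_vL_v+\lambda\pi_v\sqrt k)$ bits from $v$. A chain has $O(1/\alpha)$ holes, and $\sum L_v\le L$ along it. By (5), the cost is of order at most
$$\frac{k}{\alpha^2}+\frac{L}{\alpha^2\sqrt N}+\frac{\lambda\sqrt k}{\alpha^3\sqrt N}\lesssim N.\qquad∎$$

Call a hole *small* if $n_v\le\alpha^{-1/2}$, and *large* otherwise. Form a pilot $\widehat p$ as follows, using $\lceil N\rceil$ batches for each histogram.

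- Estimate the total mass of each piece and mark.
- For large holes, estimate the right-bin masses by a histogram of $\widehat\sigma$. There $\widehat\sigma\lesssim\sqrt k$, so the privacy errors have variance $O(\alpha^2)$.
- For small holes, set the right-bin estimates to zero.
- Obtain the left-bin estimates by subtraction.

Write $\nu=p-\widehat p=\nu_0+\nu_1+\nu_2+\nu_3$. These terms come, respectively, from the zero estimates for small holes, the use of $\widehat\sigma$ for $\sigma$, the sampling of records, and the privacy noise. We claim that
$$\|\nu\|_1=O_p(1),\qquad\|\nu\|=O_p(\sqrt\alpha),\qquad\Theta''(p)[\nu,\nu]=O_p(\alpha).\tag{11}$$

The vector $\nu_0$ is a sum of $O(1/\alpha)$ transfers of mass at most $\alpha$ from a left bin to its right bin. Each spans probability $O(\sqrt\alpha)$, and any position is spanned by $O(\alpha^{-1/2})$ of them. Thus $\|\nu_0\|_1\lesssim1$ and $\|\nu_0\|\lesssim\sqrt\alpha$. Lemma 1 bounds the mixed derivative in two unit transfers as follows.

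| Relative position | Mixed derivative | Number of pairs |
|---|---|---|
| Disjoint tops | $O(\alpha)$ | $O(\alpha^{-2})$ |
| Strictly nested tops | $O(\sqrt\alpha)$ | $O(\alpha^{-3/2})$ |
| Same piece | $O(1)$ | $O(\alpha^{-1})$ |

In the first row, both factors in Lemma 1 are differences $W_{x'}-W_x$. In the second, the inner transfer gives such a difference. Multiplying by $\alpha^2$ yields $|\Theta''(p)[\nu_0,\nu_0]|\lesssim\alpha$.

Given the preceding randomness, each $\zeta\in\{\nu_1,\nu_3\}$ is a sum of independent centered vectors, one per piece. Each vector has boundedly many coordinates, and their total conditional variance is $O_p(\alpha)$. Cauchy–Schwarz gives $\|\zeta\|_1=O_p(1)$. Kolmogorov's inequality, applied separately to left and right bins, gives $\|\zeta\|=O_p(\sqrt\alpha)$.

The Hessian has bounded entries, and terms from distinct unordered pairs of different pieces are orthogonal. Hence $\Theta''(p)[\zeta,\zeta]=O_p(\alpha)$. For any previously determined $\nu'$, (4) also gives $\Theta''(p)[\zeta,\nu']=O_p(\sqrt\alpha\,\|\nu'\|)$.

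Finally, $E\widehat\sigma(x)^2\lesssim\sqrt k$ for large holes. Each coordinate of $\nu_2$ therefore has second moment $O(\alpha\sqrt k/N)=O(\alpha^3)$. Thus $\|\nu_2\|_1=O_p(\sqrt\alpha)$, and (4) bounds every remaining term. This proves (11).

Taylor's formula, (4) and (11) now give
$$\Theta(p)=\Theta(\widehat p)+\Theta'(\widehat p)(p-\widehat p)+O_p(\alpha).$$
It remains to estimate $\Theta'(\widehat p)p$.

Run Lemma 4 again to obtain an independent $\widehat\sigma'$. For a given piece and mark, let $g^-$ and $g^+$ be the partial derivatives at $\widehat p$ for the left and right bins. Put
$$G=g^-+(g^+-g^-)\widehat\sigma'.$$
On a piece without a hole, use its single derivative.

Let $\Gamma_v$ be the $\ell^1$ mass of $\widehat p$ within the top of the piece with hole $v$. On the event that $\|\widehat p\|_1$ is bounded, Lemma 1 gives $|g^+-g^-|\lesssim\min(1,\Gamma_v)$. Each pilot coordinate has second moment $O(\alpha^2)$, so $E\Gamma_v^2\lesssim\alpha^2n_v^2$. Given the pilot, $\int G\,dP$ is thus unbiased for $\Theta'(\widehat p)p$, with variance of order at most
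$$\sum_v\Gamma_v^2\,\alpha/n_v^2=O_p(\alpha^2).$$

Since $k\ge\lambda$, (3) shows that all estimated totals are simultaneously $O(\alpha)$ with high probability. Holes inside a small hole are small, so $\Gamma_v\lesssim\alpha n_v$ for every small hole. Together with Lemma 4, this gives $\|G\|_\infty=O_p(\sqrt k)$. A last query with $\lceil N\rceil$ batches estimates $\int G\,dP$ within $O_p(\sqrt{k/N})=O_p(\alpha)$. This completes the proof. ∎

## B. Proof of Theorem 2

The upper bound follows from Theorem 1. For the lower bound, we show that $n\alpha^2\epsilon^2$ must exceed a constant, then a multiple of $(\alpha\Delta)^{2/3}$, and then a multiple of $\log(\alpha\Delta^2)$. The last two bounds are needed only when $\alpha\Delta$ and $\alpha\Delta^2$, respectively, exceed large constants.

**A likelihood bound.**

**Lemma 5.** *Let the records be independent with laws $P_i$. Let each $P_i'$ be within total variation $\rho$ of $P_i$, and put*
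$$d_i=\frac{\int q_i(Z\mid x)\,dP_i'(x)}{\int q_i(Z\mid x)\,dP_i(x)}-1.$$
*Then $|d_i|\le2\epsilon\rho$. If $p\ge1$ and $4p\epsilon\rho\le1$, then*
$$E\prod_i(1+d_i)^p\le\exp(4p^2n\epsilon^2\rho^2).$$

*Proof.* The first bound follows from Definition 1 and $e^\epsilon-1\le2\epsilon$. The signed measures $P_i+p(P_i'-P_i)$ have total mass one. Integrating the transcript density against their product shows that $E\prod_i(1+pd_i)=1$. Now use $(1+d)^p\le(1+pd)e^{p^2d^2}$ for $|pd|\le1/2$. ∎

Take two laws with no censoring before $D$ and with $S=3/4$ and $S=3/4-3\alpha$, at total variation distance $3\alpha$. An accurate estimator distinguishes them. Lemma 5 with $p=2$ then gives $n\alpha^2\epsilon^2\gtrsim1$.

**The family of distributions.** Let $M=\lfloor c_0/\alpha\rfloor$ for a small absolute constant $c_0$. Taking $\alpha_0$ small makes $M$ large. Put
$$k=n\epsilon^2/M^2,\qquad b=\lfloor(D-1)/(3M)\rfloor,\qquad\ell=\sum_{d=1}^b1/d.$$
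In the two remaining ranges, $\ell\asymp\Delta$.

Place $M$ consecutive windows of $3b$ time points before $D$. Window $j$ carries event mass $a=1/(4M)$, distributed according to a law $\mu_j$. It also carries censoring mass $a$ at a point $y_j$ in its middle third. The remaining mass $1/2$ is censored at $D$.

This observed law is generated by independent $T$ and $C$. Give $T$ the hazards in (1), and give $C$ the censoring hazards among subjects who remain after that time's events.

Put $e_j=\mu_j\{x\le y_j\}$ and $H_j=1-2a(j-1)$. The product (1) telescopes to
$$\log S=-\log2+\sum_jh_j(e_j),\qquad h_j(e)=\log\frac{H_j-ae}{H_j-ae-a}.\tag{12}$$
Here $S\ge1/2$ and $a^2\le h_j'\le4a^2$.

For $|\vartheta|\le1$, define a probability law and an operator by
$$w_\vartheta(d)=\frac1{2\ell}\Big(\frac1{|d|}+\frac\vartheta d\Big)\quad(0<|d|\le b),\qquad\mathsf Kf(y)=\frac1{2\ell}\sum_{0<|d|\le b}\frac{f(y+d)}d.$$
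The operator maps functions on a window to functions on its middle third. Both sets carry their uniform probability measures.

The transform $f\mapsto\sum_{d\ne0}f(\cdot+d)/d$ has norm $\pi\cot\{\pi/(2p)\}\le2p$ on $\ell^p(\mathbb Z)$ for $p\ge2$ (Bañuelos and Kwaśnicki, 2019). Within a window, the omitted terms $|d|>b$ have absolute row and column sums at most three. Therefore
$$\|\mathsf K\|_{p\to p}+\|\mathsf K^*\|_{p\to p}\lesssim p/\ell\qquad(p\ge2).\tag{13}$$
The same bound holds for Hilbert-valued functions, as follows by pairing them with a standard Gaussian process.

**The term $(\alpha\Delta)^{2/3}$.** Draw the $y_j$ independently and uniformly, and let $\mu_j=w_\vartheta(\cdot-y_j)$. Then $e_j=(1-\vartheta)/2$. By (12), the values of $S$ at $\vartheta=\pm1$ differ by at least $1/(32M)>2\alpha$.

Write $P$ for the record law given $y$, and $\dot P$ for its derivative in $\vartheta$. The score of the transcript is $\sum_i\xi_i$, where
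$$\xi_i=\frac{\int q_i(Z\mid x)\,d\dot P(x)}{\int q_i(Z\mid x)\,dP(x)}.$$
These terms are orthogonal, because the density has product form and $\dot P$ has mass zero.

Let $f_{ij}$ be the restriction of $q_i(Z\mid\cdot)/\min_xq_i(Z\mid x)-1$ to events in window $j$. Then $0\le f_{ij}\le2\epsilon$ and
$$|\xi_i|\le a\sum_j|\mathsf Kf_{ij}(y_j)|.$$

Fix $j$. Consider a reference experiment in which the records in window $j$ are generated from a fixed location in place of $y_j$. There $y_j$ is independent of $Z$. By Lemma 5, the likelihood ratio $\mathcal L$ of the actual experiment satisfies $\|\mathcal L\|_1=1$ and $\|\mathcal L\|_2\le e^{O(k)}$ under the reference law. Hölder's inequality and (13) give, for $p\ge2$,
$$E\{\mathsf Kf_{ij}(y_j)\}^2\le\|\mathcal L\|_{p/(p-1)}\|\mathsf Kf_{ij}(y_j)\|_{2p}^2\lesssim e^{O(k/p)}p^2\epsilon^2/\ell^2.$$

Choose $p=2+k$ and integrate the score over $\vartheta$. The transcript laws at $\vartheta=\pm1$ are at total variation distance
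$$O\{\sqrt n\,\epsilon(1+k)/\ell\}=O\{M\sqrt k(1+k)/\ell\}.$$
An accurate estimator forces this distance to be at least $1/2$. Hence $k\gtrsim(\ell/M)^{2/3}\asymp(\alpha\Delta)^{2/3}$.

**The logarithmic term.** Now let $\mu_j$ be a point mass at $x_j$. The $y_j$ remain independent and uniform. Independently for each window, use one of the following constructions with probability $1/2$:

- In a *free* window, $x_j$ is uniform and independent of $y_j$.
- In a *linked* window, $x_j-y_j$ has law $w_\vartheta$.

By (12), the means of $\log S$ at $\vartheta=\pm1$ differ by at least $1/(32M)$, while its variance is $O(M^{-3})$. For small $c_0$ and large $M$, an accurate estimator forces the two transcript laws to have total variation distance at least $1/4$.

Let $I$ be the set of free windows. Put $\gamma_j=3b\,\partial_\vartheta w_\vartheta(x_j-y_j)$. This is the density, relative to the free law, of the derivative of the linked law. Since the two constructions have equal probabilities, every transcript event $A$ satisfies
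$$\partial_\vartheta\Pr_\vartheta(A)=E\Big\{\mathbf 1_A\sum_{j\in I}\gamma_j\Big\}.\tag{14}$$
Thus the derivative can be computed using only the free windows.

Let $\mathcal G$ contain the transcript, $I$, the locations in linked windows, and each subject's type: event, censored before $D$, or censored at $D$. The types are independent of the locations. Define
$$F_j=E(\gamma_j\mid\mathcal G),\qquad F=\sum_{j\in I}F_j.$$
We will prove, uniformly in $\vartheta$, that
$$EF^2\lesssim e^{O(k)}M/\ell^2.\tag{15}$$
By (14), this forces $k\gtrsim\log(\ell^2/M)$ whenever $\ell^2/M$ exceeds a large constant. Since $\ell^2/M\asymp\alpha\Delta^2$, that is the required bound.

*Posterior covariances.* Given the types, the likelihood is a function of $x$ times a function of $y$. Hence $(x_j)_{j\in I}$ and $(y_j)_{j\in I}$ are independent given $\mathcal G$. Let $r_j,r_{jj'}$ be the one- and two-coordinate posterior densities of $x$ relative to the uniform laws. Define $s_j,s_{jj'}$ likewise for $y$. Then $F_j=\langle\mathsf Kr_j,s_j\rangle$.

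Work on the direct sums of the $L^2$ spaces of the free windows and of their middle thirds, with $\mathsf K$ acting blockwise. Let $\mathsf A,\mathsf B$ be the symmetric integral operators with zero diagonal blocks and with off-diagonal blocks
$$\mathsf A_{jj'}=r_{jj'}-r_j\otimes r_{j'},\qquad\mathsf B_{jj'}=s_{jj'}-s_j\otimes s_{j'}.$$
For distinct free windows,
$$E(\gamma_j\gamma_{j'}\mid I)=0,\qquad E(\gamma_j\gamma_{j'}\mid\mathcal G)=\langle(\mathsf K\otimes\mathsf K)r_{jj'},s_{jj'}\rangle.$$
Expanding the last expression and summing yields
$$EF^2=E\Big\{\sum_jF_j^2-\langle\mathsf K^*s,\mathsf A\mathsf K^*s\rangle-\langle\mathsf Kr,\mathsf B\mathsf Kr\rangle-\operatorname{tr}(\mathsf K\mathsf A\mathsf K^*\mathsf B)\Big\}.\tag{16}$$

Let $\mathsf R$ and $\mathsf S$ denote multiplication by $1+r$ and $1+s$. Every sum $\sum_jf_j(x_j)$ has nonnegative posterior variance, and the same holds for $y$. Therefore
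$$\mathsf A\succeq-\mathsf R,\qquad\mathsf B\succeq-\mathsf S.\tag{17}$$

*Factorization.* Condition on the types. Moving $x_j$ to a point $u$ changes the law of an event record by at most $1/M$. Let $d_{ij}(u)$ be the corresponding variable in Lemma 5, which is zero for subjects without an event. The prior on the free coordinates is a product law, so Bayes' formula gives
$$r_j(u)=E\Big[\prod_i\{1+d_{ij}(u)\}\Bigm|\mathcal G\Big],\qquad r_{jj'}(u,u')=E\Big[\prod_i\{1+d_{ij}(u)+d_{ij'}(u')\}\Bigm|\mathcal G\Big].$$

Use the identity
$$1+d+d'=\langle(1+d,d),(1+d',-d')\rangle.$$
Take tensor products over subjects and regard the posterior expectation as part of the inner product. This represents $r_{jj'}(u,u')$ as an inner product of a vector depending on $(j,u)$ and one depending on $(j',u')$. The squared norm of the first vector is
$$E\Big[\prod_i\{(1+d_{ij})^2+d_{ij}^2\}\Bigm|\mathcal G\Big]\le e^{O(k)}E\Big[\prod_i(1+d_{ij})^2\Bigm|\mathcal G\Big],$$
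and the same bound holds for the second.

One extra coordinate subtracts $r_j(u)r_{j'}(u')$. To remove the diagonal blocks, tensor the two vectors with $(1,\mathbf e_j)$ and $(1,-\mathbf e_{j'})$, where the $\mathbf e_j$ are orthonormal. Thus $\mathsf A$ has a kernel $\langle\Phi(\cdot),\Phi'(\cdot)\rangle$ for Hilbert-valued functions $\Phi,\Phi'$.

Below, $\|\cdot\|_p$ integrates over both the experiment and the union of the free windows, whose total measure is at most $M$. Lemma 5 and Jensen's inequality give
$$\|1+r\|_p+\|\Phi\|_p+\|\Phi'\|_p\lesssim e^{O(k)}M^{1/p}\qquad(2\le p\le8).\tag{18}$$
The same statements hold for $s$ and $\mathsf B$.

*Bounding the four terms.* By (17) and Hölder's inequality, the first three terms of (16) contribute at most
$$\|s\|_4^2\|\mathsf Kr\|_4^2+\|1+r\|_2\|\mathsf K^*s\|_4^2+\|1+s\|_2\|\mathsf Kr\|_4^2.$$
By (13) and (18), this is at most a constant times $e^{O(k)}M/\ell^2$.

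For the trace, put
$$\widetilde{\mathsf A}=\mathsf R^{-1/2}\mathsf A\mathsf R^{-1/2},\qquad\widetilde{\mathsf B}=\mathsf S^{-1/2}\mathsf B\mathsf S^{-1/2},\qquad\mathsf T=\mathsf S^{1/2}\mathsf K\mathsf R^{1/2}.$$
By (17), the negative spectral parts of $\widetilde{\mathsf A}$ and $\widetilde{\mathsf B}$ have norm at most one. The product of two positive semidefinite operators has nonnegative trace. Consequently,
$$-\operatorname{tr}(\mathsf K\mathsf A\mathsf K^*\mathsf B)=-\operatorname{tr}(\mathsf T\widetilde{\mathsf A}\mathsf T^*\widetilde{\mathsf B})\le\operatorname{tr}(\mathsf T^*\mathsf T\widetilde{\mathsf A}_+)+\operatorname{tr}(\mathsf T\mathsf T^*\widetilde{\mathsf B}_+).$$

The first trace on the right is at most the trace norm of
$$\mathsf T^*\mathsf T\widetilde{\mathsf A}=\mathsf R^{1/2}\mathsf K^*\mathsf S\mathsf K\mathsf A\mathsf R^{-1/2}.$$
The trace norm of a product is at most the product of the Hilbert–Schmidt norms. Using the factorization of $\mathsf A$ and $\|\mathsf R^{-1/2}\|_{\rm op}\le1$, we obtain
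$$\begin{aligned}
E\operatorname{tr}(\mathsf T^*\mathsf T\widetilde{\mathsf A}_+)
&\le\|\mathsf R^{1/2}\mathsf K^*\mathsf S\mathsf K\Phi\|_2\,\|\Phi'\|_2\\
&\lesssim\ell^{-2}\|1+r\|_2^{1/2}\,\|1+s\|_8\,\|\Phi\|_8\,\|\Phi'\|_2\\
&\lesssim e^{O(k)}M/\ell^2.
\end{aligned}$$
The second line uses Hölder's inequality and (13) with $p=4$ and $p=8$. The other trace is bounded in the same way. This proves (15).

**Non-interactive protocols.** For bounded $D$, the two-point bound suffices. Otherwise, use the family $\mu_j=w_\vartheta(\cdot-y_j)$ with $M=1$ and $\vartheta=\pm100\alpha$. By (12), the targets differ by more than $2\alpha$.

Now $f_{i1}$ depends only on the public randomness and subject $i$'s message. Their law is within a factor $e^\epsilon$ of a law that does not depend on $y_1$. Applying (13) with $p=2$ gives $E\xi_i^2\lesssim\epsilon^2/\ell^2$. The transcript laws are therefore at distance $O(\alpha\epsilon\sqrt n/\ell)$. Since $\ell\asymp\Delta$, an accurate estimator requires $n\gtrsim\Delta^2/(\alpha\epsilon)^2$. ∎
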